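# Ticket Hashing: The Asymptotic Limit of Load-Balanced Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing represents a set of $n$ elements by $k$ bins, so that two sets agree in a bin with probability equal to their Jaccard similarity. Some bins only repeat other bins, while some elements are never used. AHash reduces this waste by moving spare elements into empty bins. We determine how far any such load balancing can go for large sets in much larger universes. As $n\to\infty$ with $k/n\to\lambda$, the least expected fraction of unused elements, over all hashes whose bias tends to zero, is an explicit function $\omega(\lambda)$ defined by the dilogarithm. For $k=n$ it is 21.8%, against 36.8% for One Permutation Hashing and 31.1% for AHash. The lower bound allows arbitrary data-dependent rules. It is approached by *Ticket Hashing*, a new exactly unbiased scheme tuned to $\lambda$. In such universes we also show that $(6/\pi^2+o(1))\,n\ln n$ bins are necessary and sufficient for an unbiased hash to hold a whole set with high probability. Finally, waste can be removed if unbiasedness is given up. For $k$-element subsets of a universe of size $N$, iterated amortization uses every element once and changes $O(\log k\log^* N)$ bins in the worst case when one element is replaced. The previous bound was $O(\log k\log N)$.

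## 1 Introduction

### 1.1 Background

MinHash (Broder, 1997; Broder et al., 2000) draws $k$ samples from a set and stores them in $k$ bins. The samples are aligned: the fraction of bins in which two sets agree estimates their Jaccard similarity without bias. Alignment allows the bins to serve as features for linear learning and as keys for near neighbour search.

Alignment has a cost. A set of $k$ elements would fit exactly into $k$ bins, yet MinHash omits more than a third of it. We call the fraction of omitted elements the **waste**. When the set has $k$ elements, the waste is also the fraction of bins that are empty or hold a redundant copy.

### 1.2 Prior Art and Their Limitations

**One Permutation Hashing (OPH) is fast, but it wastes as much as MinHash when $k=n$.** OPH (Li et al., 2012) sends each element to one bin. Densification by copying (Shrivastava & Li, 2014; Shrivastava, 2017; Mai et al., 2019) fills the empty bins but adds no new element to the sketch.

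**AHash reduces the waste, but does not say how much of it is avoidable.** AHash (Anonymous) pairs up the bins and lets an empty bin take a spare element from its partner. Its stated goal is to leave as few empty bins as possible, and ideally to use every element. It gives no lower bound. Larger groups, more rounds or cleverer rules might seem able to drive the waste to zero.

**Giving each element several bins helps further, but is not optimal.** Fast similarity sketching (Dahlgaard et al., 2017) and SuperMinHash (Ertl, 2017) let each element visit bins in rounds. They were analyzed for running time and estimation error. We will see that SuperMinHash has the best exponential rate of waste for large $k/n$, but not the least waste at $k=n$.

**The known lower bounds concern other quantities.** Broder & Mitzenmacher (2001) showed that exactly unbiased sampling must come from a random ordering. Aspnes et al. (2008) studied the order of magnitude of the maximum load for families of orderings, in the language of consistent hashing. Neither result determines the waste.

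**Zero waste is possible, but it distorts distances.** Arranging every $k$-element set in $k$ bins is the memoryless worker-task assignment problem (Su et al., 2017). Berger et al. (2022) change $O(\log k\log N)$ bins in the worst case when one element is replaced. They leave a gap between $\log^*N$ and polylogarithmic dependence on the universe size $N$. Kuszmaul (2023) proves a lower bound that is nearly logarithmic in $k$.

### 1.3 Our Solution: Ticket Hashing

Think of an element as holding tickets. A ticket names a bin and a time, and each bin goes to its earliest ticket. With time suitably scaled, a ticket of time $t$ wins with probability $e^{-t}$. If its tickets compete independently, an element is unused with probability

$$\prod_v (1-e^{-t_v})=\exp\Big(-\sum_v g(t_v)\Big),\qquad g(t)=-\ln(1-e^{-t}).$$

We call $g(t)$ the **strength** of a ticket. Each bin supplies one ticket per unit of time, so the supply of strength is fixed. The quantity to balance is therefore the total strength held by each element. Ticket Hashing gives each very strong ticket to an element that gets nothing else. It bundles all other tickets so that the bundles have exactly equal strength.

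The main step is to show that nothing does better. A general hash has no tickets, and may inspect the whole set before filling any bin. We recover tickets by evaluating the hash on unions of a few random batches of elements. A correlation inequality then shows that dependence between bins can only increase the waste.

### 1.4 Key Contributions

Let $\lambda=k/n$ and $\zeta=\pi^2/6$.

1) **The optimal waste.** Suppose that $n\to\infty$, $k/n\to\lambda\in(0,\infty)$, $N/n\to\infty$, and the bias tends to zero. Then the least achievable limiting waste is the number $\omega(\lambda)$ defined in (3). In particular $\omega(1)\approx0.2180$. Ticket Hashing approaches this value with no bias at all. (Section 3.1, Theorems 1–3)

2) **The cost of storing a whole set.** For $N\ge n\ln^3 n$, the threshold at which an unbiased hash can contain a random $n$-element set is $k=(6/\pi^2)\,n\ln n$. A hash that always contains every set of size at most $n$ has optimal bias $e^{-\zeta\lambda}$, up to a factor polynomial in $\lambda$. The second statement assumes that $\lambda\ge1$ and that $n$ and $N/n$ exceed fixed polynomials in $\lambda$. (Theorems 4 and 5)

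3) **Zero waste with $\log^*$ dependence on the universe.** On sets of exactly $k$ elements, a deterministic hash uses every element once and changes $O(\log k\log^*N)$ bins per replaced element. (Section 3.2, Theorem 6)

## 2 Preliminaries

### 2.1 Formal Definitions of Hash, Bias and Waste

Let $U$ be a universe of $N$ elements.

- A **hash** with $k$ bins is a random map $h$ that sends each nonempty $S\subseteq U$ to $(h_1(S),\dots,h_k(S))\in S^k$. We place no restriction on the map or on its running time.

- For nonempty sets $A$ and $B$, let
$$J(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad \hat J(A,B)=\frac1k\sum_{i=1}^k 1\{h_i(A)=h_i(B)\}.$$
The **bias** is $\beta=\max_{A,B}|E\hat J(A,B)-J(A,B)|$. The hash is **unbiased** if $\beta=0$.

- An element of $S$ is **unused** if no bin of $h(S)$ holds it. The **waste** $W$ at size $n$ is the expected fraction of unused elements in a uniformly random $n$-element set. Our upper bounds hold for every fixed set of that size.

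Schemes that store minimum hash values fit this definition, once each value is identified with its element. Our lower bounds use only the inequality $E\hat J\ge J-\beta$. They therefore cover schemes that leave bins empty and do not count those bins as matches: filling them arbitrarily preserves this inequality and cannot increase the waste.

### 2.2 The Limiting Waste

The function $g$ is decreasing and is its own inverse. Expanding the logarithm gives $\int_b^\infty g=\mathrm{Li}_2(e^{-b})$, where $\mathrm{Li}_2(z)=\sum_{j\ge1}z^j/j^2$. In particular $\int_0^\infty g=\zeta$.

For $\lambda>0$, let $b>0$ solve

$$\lambda\int_0^\infty\min\{b,g(t)\}\,dt=b. \tag{1}$$

The integral divided by $b$ decreases continuously and strictly from $\infty$ to $0$. Hence $b$ is unique and depends continuously on $\lambda$. Put $w=e^{-b}$ and $\tau=g(b)=-\ln(1-w)$. The integral in (1) equals both $b\tau+\int_\tau^\infty g$ and $\int_0^b g$, so

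$$\lambda\int_\tau^\infty g=b(1-\lambda\tau),\qquad \ln(1/w)=\lambda\big(\zeta-\mathrm{Li}_2(w)\big). \tag{2}$$

In particular $\lambda\tau<1$. Define

$$\boxed{\;\omega(\lambda)=(1-\lambda\tau)\,w+\lambda(\tau-w).\;} \tag{3}$$

For $\lambda=1$ we get $w\approx0.2532$, $\tau\approx0.2919$ and $\omega\approx0.2180$.

Since $\tau-w=\int_0^\tau(1-e^{-t})\,dt\ge\tau w/2$ by concavity, we have $\omega\ge w/2$. Also $b\le\zeta\lambda$ by (1). Thus

$$\omega(\lambda)\ge \tfrac12e^{-\zeta\lambda},\qquad w(1+b)\le4(1+\lambda)\,\omega(\lambda). \tag{4}$$

As $\lambda\to\infty$, (2) gives $\omega(\lambda)\sim e^{-\zeta\lambda}$. The corresponding waste of MinHash is $e^{-\lambda}$.

### 2.3 Known Results That We Use

- **Harris's inequality** (Harris, 1960). If a random subset contains each item independently, then the probability that several increasing events all occur is at least the product of their probabilities.

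- **Negative association** (Joag-Dev & Proschan, 1983). Take the entries of independent uniformly random permutations. If several decreasing events depend on disjoint groups of entries, then the probability that all occur is at most the product of their probabilities.

- **Sorting networks** (Ajtai et al., 1983). There is an explicit network that sorts $M$ inputs with $O(\log M)$ layers of disjoint comparators.

## 3 Algorithm

### 3.1 Ticket Hashing

Fix a target ratio $\lambda$ and a cutoff time $T$. We want an element to hold, on average, $\lambda\,dt$ tickets in each time interval of length $dt$. Tickets later than $\tau$ then have strengths $y\in(0,b)$ with density $\nu_0(y)=\lambda/(e^y-1)$.

To bundle them, put $b_j=b/2^j$ and

$$\nu_{j+1}(y)=\nu_j(y)-\nu_j(b_j-y)\qquad(0<y<b_{j+1}). \tag{5}$$

Step $j$ pairs each strength $y>b_j/2$ with the strength $b_j-y$, and $\nu_{j+1}$ describes what remains. This is the classical pairing for packing items with a decreasing size density (Knödel, 1981; Loulou, 1984). Wang & Wang (2011) solve related convex minimization problems by mixing monotone densities to a constant sum.

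---

**Algorithm 1:** Drawing the tickets of an element $x$

1. With probability $\lambda\tau$, give $x$ one ticket, with time uniform in $(0,\tau)$.
2. Otherwise draw an integer $j\ge0$ and a number $y\in(b_j/2,b_j)$ with joint density $2^{-j}\nu_j(y)/(1-\lambda\tau)$. Give $x$ a bundle of $2^j$ tickets of time $g(y)$ and $2^j$ tickets of time $g(b_j-y)$.
3. Discard the tickets later than $T$. Send each other ticket to an independent uniformly random bin.

---

**Algorithm 2:** Filling the bins for a set $S$

1. Each bin takes the owner of the earliest ticket sent to it by an element of $S$.
2. Each bin without a ticket takes its value from an independent unbiased hash of $S$.

---

The draws are independent for different elements and are shared by all sets. Lemma 1 shows that the density in Algorithm 1 is a probability density.

### 3.2 Iterated Amortization

To reach zero waste we use the pairing idea of AHash in a deterministic form. Elements occupy distinct cells. An **amortization step** groups some cells into disjoint pairs, each with a *receiver* and a *donor*. If the receiver is empty and the donor is occupied, the element moves to the receiver.

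Let $k\ge2$ and $\ell=\lfloor\log_2k\rfloor$. Initially each element occupies the cell named by its binary encoding, padded to $a\ell$ bits.

---

**Algorithm 3:** Placing a set of at most $k$ elements

1. While $a>4$:
   - For each bit position in turn, perform the amortization step that pairs cells differing only in that bit. The cell with bit $0$ is the receiver.
   - Rename the cells with at most $\ell$ ones by distinct strings of $a'\ell$ bits, in a fixed way, where $a'=\lceil\log_2(ea)\rceil$. Set $a\leftarrow a'$.
2. Run a sorting network on the remaining cells, with one amortization step per layer, so that the occupied cells come first.

---

The inner loop is the down-compression of extremal set theory (Alon, 1983; Frankl, 1983). The repeated shortening of names is in the spirit of Cole & Vishkin (1986). The new observation is that a whole pass moves at most $\ell$ other elements per insertion, however long the names are.

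### 3.3 Time and Memory Overhead

For fixed $\lambda$ and $T$, each element keeps a bounded number of tickets. Indeed, all tickets in a bundle of type $j$ are later than $g(b_j)$, which tends to infinity. Assume ideal hash functions and constant-time sampling from the ticket distribution. Then the ticket stage makes one pass in $O(|S|+k)$ time and stores one ticket per bin. With fast similarity sketching (Dahlgaard et al., 2017) as the fallback, the total expected time is $O(|S|+k\log k)$.

Algorithm 3 runs in time polynomial in $k$ and $\log N$. The constant in the sorting network makes it a theoretical construction.

## 4 Comparisons and Applications

### 4.1 Waste at $k=n$

Table 1 lists limits as $n\to\infty$. They are calculated, not measured.

Table 1: Limiting waste with as many bins as elements

| Hash | Formula | Waste |
|---|---|---|
| MinHash; OPH with copying | $e^{-1}$ | 0.368 |
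| AHash | $2e^{-3/2}-e^{-2}$ | 0.311 |
| SuperMinHash | $\prod_{r\ge0}\big(1-(1-e^{-1})e^{-r}\big)$ | 0.245 |
| Ticket Hashing, $T\to\infty$ | $\omega(1)$ | 0.218 |
| Any hash with vanishing bias, $N/n\to\infty$ | at least $\omega(1)$ | 0.218 |

AHash divides a pair of bins into four parity classes, whose sizes are independent Poisson variables of mean $1/2$ in the limit. The pair outputs one distinct element per nonempty class, up to two. SuperMinHash behaves as if each element had one independent uniform ticket in each interval $[r,r+1]$.

### 4.2 Consistent Hashing

Read elements as servers and bins as keys. In monotone consistent hashing (Karger et al., 1997), each key has a preference order and goes to its first available server. Relabelling the servers at random makes such a scheme an unbiased hash.

Now choose $n$ servers at random from a much larger universe. With $\lambda n$ keys, every monotone scheme leaves an expected fraction of at least $\omega(\lambda)-o(1)$ idle. If $N\ge n\ln^3n$, keeping all servers busy requires $(6/\pi^2-o(1))\,n\ln n$ keys.

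### 4.3 Worker-Task Assignment

Suppose $k$ workers serve a multiset of $k$ tasks of $M$ types. Numbering the copies of each type turns the multiset into a subset of a universe of size $kM$ (Berger et al., 2022, Lemma 5). Theorem 6 then gives an explicit assignment with switching cost $O(\log k\log^*(kM))$.

This improves their nonconstructive bound of $O(\log k\log(kM))$. They also prove that the cost is $k$ once $M$ exceeds a tower of height $\Theta(k)$. A dependence of $\log^*$ type is therefore unavoidable.

## 5 Conclusion

For large sets in much larger universes, load balancing without bias has an exact limit, and Ticket Hashing approaches it. The scheme is unbiased on all sets, but its waste is optimal only at the size for which it is tuned. We make no claim about its variance. The least waste at a fixed positive bias remains open, as does the necessity of the product $\log k\log^*N$ in Theorem 6.

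## References

M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

N. Alon. On the density of sets of vectors. *Discrete Mathematics*, 1983.

Anonymous. AHash: A load-balanced one permutation hash. Manuscript.

J. Aspnes, M. Safra, Y. Yin. Ranged hash functions and the price of churn. *SODA*, 2008.

A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022. arXiv:2008.10709.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. *JCSS*, 2000.

A. Broder, M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 2001.

R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 1986.

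S. Dahlgaard, M. Knudsen, M. Thorup. Fast similarity sketching. *FOCS*, 2017.

O. Ertl. SuperMinHash: A new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

P. Frankl. On the trace of finite sets. *JCTA*, 1983.

T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Phil. Soc.*, 1960.

K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

D. Karger, E. Lehman, T. Leighton, M. Levine, D. Lewin, R. Panigrahy. Consistent hashing and random trees. *STOC*, 1997.

W. Knödel. A bin packing algorithm with complexity $O(n\log n)$ and performance 1 in the stochastic limit. *MFCS*, 1981.

W. Kuszmaul. Strongly history-independent storage allocation: New upper and lower bounds. *FOCS*, 2023.

P. Li, A. Owen, C.-H. Zhang. One permutation hashing. *NIPS*, 2012.

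R. Loulou. Probabilistic behaviour of optimal bin-packing solutions. *Operations Research Letters*, 1984.

T. Mai, A. Rao, M. Kapilevich, R. Rossi, Y. Abbasi-Yadkori, R. Sinha. On densification for minwise hashing. *UAI*, 2019.

A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017.

A. Shrivastava, P. Li. Densifying one permutation hashing via rotation for fast near neighbor search. *ICML*, 2014.

H.-H. Su, L. Su, A. Dornhaus, N. Lynch. Ant-inspired dynamic task allocation via gossiping. *SSS*, 2017.

B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Analysis*, 2011.

## A Theoretical Analysis

### A.1 Ticket Hashing

**Lemma 1 *Ticket Supply.*** *Algorithm 1 is well defined. Before the cutoff is applied, the expected number of tickets of an element in any time interval is $\lambda$ times its length. Every bundle has total strength $b$.*

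**Proof.** By induction in (5), each $\nu_j$ is nonnegative and decreasing on $(0,b_j)$. Give the bundle $(j,y)$ the density $2^{-j}\nu_j(y)$. Its total strength is $2^jb_j=b$.

Fix a strength $y\in(b_j/2,b_j)$. It occurs as the larger strength in bundles of type $j$, with density $\nu_j(y)$. For each $i<j$ it occurs as the smaller strength in bundles of type $i$, with density $\nu_i(b_i-y)=\nu_i(y)-\nu_{i+1}(y)$. These densities add up to $\nu_0(y)$.

Since $|g'(y)|=1/(e^y-1)$, the bundles supply ticket times with density $\lambda$ on $(\tau,\infty)$. Their total mass is their total strength divided by $b$, namely $(\lambda/b)\int_\tau^\infty g$. By (2) this is $1-\lambda\tau$, as required. The single tickets supply density $\lambda$ on $(0,\tau)$. ∎

**Theorem 1 *Unbiased Estimator.*** *For all nonempty $A,B$ and every bin $i$, Ticket Hashing satisfies $\Pr[h_i(A)=h_i(B)]=J(A,B)$.*

**Proof.** Ties between different elements have probability zero. Given that bin $i$ receives a ticket from $A\cup B$, the owner of the earliest one is uniform in $A\cup B$ by symmetry. The sets agree exactly when this owner lies in $A\cap B$. If there is no such ticket, both sets use the independent fallback. ∎

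**Theorem 2 *Reducing Waste.*** *Fix $\lambda$ and $T$, and let $n\to\infty$ with $k/n\to\lambda$. On every $n$-element set, the expected fraction of elements that Ticket Hashing leaves unused is at most $\omega(\lambda)+\lambda e^{-T}+o(1)$.*

**Proof.** Fix $x\in S$ and condition on its retained tickets. Their number is bounded, so they lie in distinct bins with probability $1-O(1/k)$. Assume this, and call their times $t_1,\dots,t_s$.

By Lemma 1, another element sends on average $\lambda t_v/k$ tickets that beat ticket $v$. It sends two tickets to the bins of $x$ with probability $O(k^{-2})$. So for $I\subseteq\{1,\dots,s\}$, no ticket in $I$ is beaten with probability

$$\Big(1-\frac\lambda k\sum_{v\in I}t_v+O(k^{-2})\Big)^{n-1}=\exp\Big(-\sum_{v\in I}t_v\Big)+o(1),$$

uniformly in the times. By inclusion–exclusion, all tickets of $x$ lose with probability $\prod_v(1-e^{-t_v})+o(1)$.

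Restoring the discarded tickets lowers this product by at most the sum of their values $e^{-t}$. That sum has expectation $\lambda e^{-T}$. The full product equals $e^{-b}=w$ for a bundle and $1-e^{-t}$ for a single ticket. Its expectation is therefore

$$(1-\lambda\tau)w+\lambda\int_0^\tau(1-e^{-t})\,dt=\omega(\lambda).$$

The fallback cannot increase the number of unused elements. ∎

### A.2 The Lower Bound

From now on $\lambda=k/n$ exactly, and $\omega=\omega(\lambda)$.

**Lemma 2 *Best Division of Tickets.*** *Let $X$ be a finite set and $0<\theta<1$. Take at most $k$ lists, with positions numbered $0,1,2,\dots$. For $x\in X$, let $p_x$ be the product of $1-(1-\theta)^r$ over all occurrences of $x$ in the lists, where $r$ is the position of the occurrence. If $\gamma\ge0$ and $n-\theta|X|+\theta k\le\gamma n$, then*

$$\theta\sum_{x\in X}p_x\ \ge\ n\omega\,\big(1-4(1+\lambda)\gamma\big).$$

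**Proof.** Put $c_0=w(1+b)$, and define

$$C(y)=\begin{cases}wy,&0\le y\le b,\\ c_0-e^{-y},&b\le y\le\infty.\end{cases}$$

This function is increasing and concave with $C(0)=0$, so it is subadditive. Moreover $e^{-y}\ge c_0-C(y)$ for all $y$. For $y\le b$ this is the tangent inequality at $b$, and for $y\ge b$ it is an equality.

Let $c(t)=C(g(t))$. It is nonnegative and decreasing, with $c(0)=c_0$. For any times $t_v\ge0$,

$$\prod_v(1-e^{-t_v})\ \ge\ c_0-C\Big(\sum_v g(t_v)\Big)\ \ge\ c_0-\sum_v c(t_v). \tag{6}$$

Splitting the integral at $\tau$ and using (2) gives

$$\lambda\int_0^\infty c=\lambda\tau c_0-\lambda(\tau-w)+wb(1-\lambda\tau)=c_0-\omega. \tag{7}$$

Give position $r$ the time $r\delta$, where $\delta=-\ln(1-\theta)\ge\theta$. Since $c$ is decreasing, $\theta\sum_{r\ge0}c(r\delta)\le\theta c_0+\int_0^\infty c$. Apply (6) to each $x$, sum over $x$, and use (7):

$$\theta\sum_xp_x\ \ge\ \theta|X|c_0-k\Big(\theta c_0+\int_0^\infty c\Big)=n\omega-c_0\big(n-\theta|X|+\theta k\big).$$

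Now use $c_0\le4(1+\lambda)\omega$ from (4). ∎

Call bin $i$ **inconsistent** on a pair $A\subseteq B$ if $h_i(B)\in A$ but $h_i(A)\ne h_i(B)$.

**Lemma 3 *Few Inconsistent Bins.*** *Let $A\subseteq B$ be a uniformly random nested pair of given positive sizes, independent of $h$. The expected number of inconsistent bins is at most $\beta k$.*

**Proof.** Given $B$ and $h$, the event $h_i(B)\in A$ has probability $|A|/|B|=J(A,B)$. This event is the disjoint union of a match and an inconsistency in bin $i$. The expected number of matches is at least $k(J-\beta)$. ∎

**Theorem 3 *Optimal Waste.*** *Let $K\ge13(1+\lambda)$ be an integer, and suppose that $n\ge K^5$ and $N\ge K^2n$. Every hash with $k=\lambda n$ bins and bias $\beta$ satisfies*

$$W\ \ge\ \Big(1-\frac{13(1+\lambda)}K\Big)\,\omega(\lambda)-K^{19}\beta. \tag{8}$$

*Consequently, if $n\to\infty$, $k/n\to\lambda\in(0,\infty)$, $N/n\to\infty$ and $\beta\to0$, then $\liminf W\ge\omega(\lambda)$. Some sequence of unbiased hashes has $W\to\omega(\lambda)$.*

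We have not optimized the powers of $K$.

**Proof.** Put

$$s=K^4,\qquad \theta=K^{-2},\qquad m=K^6-K^5,\qquad u=\lfloor n/s\rfloor.$$

Then $\theta m=s-K^3$ and $(1-2/K)n\le\theta mu\le n$. Also $mu\le K^2n\le N$ and $\theta k\le n/K$.

*Step 1: random batches.* Choose disjoint batches $B_1,\dots,B_m\subseteq U$ of size $u$ uniformly at random. Write $B_I=\bigcup_{a\in I}B_a$, and let $X$ be the union of all the batches. Independently, let $R$ contain each index $a\in\{1,\dots,m\}$ with probability $\theta$.

If $|R|\le s$, extend $B_R$ to an $n$-element set $S$ by adding uniformly random elements of $U\setminus B_R$. Given $R$, the set $S$ is uniform. Moreover $(B_I,S)$ is a uniform nested pair for every nonempty $I\subseteq R$.

*Step 2: most bins order the batches.* Call a bin *bad* if it is inconsistent on a pair of either of the following kinds:

- $B_I\subseteq B_{I'}$, where $I\subset I'$, $|I|=2$ and $|I'|=3$;
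- $B_I\subseteq S$, where $I\subseteq R$ and $|I|\in\{1,2\}$ (only when $|R|\le s$).

There are at most $m^3/2+s^2\le K^{18}$ such pairs. By Lemma 3, the expected number of bad bins is at most $K^{18}\beta k\le K^{19}\beta n$.

For distinct indices, write $a\prec_i a'$ if $h_i(B_a\cup B_{a'})\in B_a$. Suppose bin $i$ has no inconsistency of the first kind. Then among any three batches, the one that contains the value of $h_i$ on their union precedes the other two. So $\prec_i$ has no 3-cycle and is a linear order.

For each such bin, list the elements $h_i(B_a)$ in the order $\prec_i$. These lists do not depend on $R$.

*Step 3: many elements are unclaimed.* An element $x\in B_a$ with $a\in R$ is *claimed* by bin $i$ if $x$ is on the list of $i$ and no index preceding $a$ in $\prec_i$ lies in $R$. Let $Z$ count the elements of $B_R$ that no bin claims.

Condition on $h$, on the batches, and on $a\in R$. If $x$ is at position $r$ of a list, that bin fails to claim it with probability $1-(1-\theta)^r$. These failures are increasing events in $R$. By Harris's inequality, $x$ is unclaimed with probability at least $p_x$. Lemma 2 with $\gamma=3/K$ gives

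$$EZ\ \ge\ n\omega\big(1-12(1+\lambda)/K\big). \tag{9}$$

Large $R$ contributes little. Since $Z\le u|R|$, a Chernoff bound gives

$$E\big[Z\,1\{|R|>s\}\big]\le u\theta m\,\Pr[\mathrm{Bin}(m-1,\theta)\ge s]\le ne^{-K^2/2}\le n\omega/K. \tag{10}$$

The last step uses $K\ge13$ and $\omega\ge e^{-K}/2$, which follows from (4).

*Step 4: unclaimed elements are unused.* Let $|R|\le s$. Suppose that bin $i$ is not bad and that $h_i(S)=x\in B_a$ with $a\in R$. Consistency gives $h_i(B_a)=x$, and $h_i(B_a\cup B_{a'})=x$ for every other $a'\in R$. Thus bin $i$ claims $x$.

So an unclaimed element of $B_R$ can be used only by a bad bin. The number of unused elements of $S$ is therefore at least $Z$ minus the number of bad bins. Given any $R$ with $|R|\le s$, the expected number of unused elements is $nW$. Hence

$$nW\ \ge\ E\big[Z\,1\{|R|\le s\}\big]-K^{19}\beta n.$$

Together with (9) and (10), this proves (8).

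For the limit, fix $K$, let $n\to\infty$, and then let $K\to\infty$, using the continuity of $\omega$. Theorems 1 and 2, with $T$ growing slowly enough, give the matching hashes. ∎

### A.3 Storing a Whole Set

In SuperMinHash, each element $y$ draws a uniformly random permutation $\pi_y$ of $\{1,\dots,k\}$. Bin $i$ takes the element with the least $\pi_y(i)$, and ties are broken by independent random values. The scheme is unbiased (Ertl, 2017).

**Lemma 4 *Waste of SuperMinHash.*** *For every $n$-element set and every $k=\lambda n\ge n$, SuperMinHash leaves a given element unused with probability at most $e^3\lambda e^{-\zeta\lambda}$.*

**Proof.** We may assume $n\ge2$. Condition on the permutation of the given element $x$, and let $\pi_x(i_r)=r$. If $x$ is unused, then for every $r$ some other element $y$ has $\pi_y(i_r)\le r$. By negative association, this has probability at most

$$P=\prod_{r=1}^k\big(1-(1-r/k)^{n-1}\big).$$

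Comparison with an integral gives $\sum_{r=1}^k(1-r/k)^{j(n-1)}\ge\lambda/j-1$. Expanding the logarithm and keeping the terms with $j\le\lambda$, we get

$$-\ln P\ \ge\ \sum_{j\le\lambda}\Big(\frac\lambda{j^2}-\frac1j\Big)\ \ge\ \zeta\lambda-3-\ln\lambda.\qquad∎$$

**Theorem 4 *Threshold for Unbiased Hashing.*** *Fix $\xi>0$, let $n\to\infty$, and suppose that $N\ge n\ln^3n$. Let $S$ be a uniformly random $n$-element set.*

1. *If $k\le(6/\pi^2-\xi)\,n\ln n$, every unbiased hash leaves some element of $S$ unused with probability $1-o(1)$.*
2. *If $k\ge(6/\pi^2+\xi)\,n\ln n$, SuperMinHash uses every element of $S$ with probability $1-o(1)$.*

**Proof.** Part 2 follows from Lemma 4 and a union bound.

For Part 1, Lemma 3 with $\beta=0$ shows that almost surely no bin is inconsistent on any pair. We then recover an ordering, as in Broder & Mitzenmacher (2001). Put $x_1=h_i(U)$, $x_2=h_i(U\setminus\{x_1\})$, and so on. Consistency forces $h_i(S)$ to be the first element of $S$ in this order. In particular, an unused element stays unused when the set grows.

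Condition on $h$ and on a uniformly random $X_0\subseteq U$ of size $N_0=\lceil n\ln^3n\rceil$. Put

$$\eta=\ln^{-2}n,\qquad \theta=(1-\eta)\frac n{N_0},\qquad L=\Big\lceil\frac{2\ln n}\theta\Big\rceil,\qquad \Delta=\Big\lceil\frac{kL}{\eta N_0}\Big\rceil.$$

Both $L$ and $\Delta$ are polylogarithmic in $n$. Let $A$ contain each element of $X_0$ independently with probability $\theta$. With probability $1-o(1)$ we have $|A|\le n$, and then a random extension of $A$ to size $n$ is distributed as $S$. So it suffices to find an unused element of $A$.

Build lists $P_1,\dots,P_k$ in turn. List $P_i$ consists of the first $L$ elements, in the order of bin $i$, among the elements of $X_0$ that occur in fewer than $\Delta$ earlier lists. At most $kL/\Delta\le\eta N_0$ elements ever reach $\Delta$ occurrences, so the lists exist. Let $X$ consist of the other elements of $X_0$. For $x\in X$ and every $i$, either $x\in P_i$, or $x$ comes after all of $P_i$ in the order of bin $i$.

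For $x\in X$, let $E_x$ be the event that $x\in A$ and that, in every list containing $x$, some earlier entry lies in $A$. With probability at least $1-k/n^2$, every list meets $A$. In that case $E_x$ implies that $x$ is unused in $A$.

Let $Y$ count the events $E_x$ that occur. We have $\theta|X|\ge(1-2\eta)n$ and $\theta k\le\eta n$. Harris's inequality, Lemma 2 with $\gamma=3\eta$, and (4) give, for large $n$,

$$EY\ge n\omega/2\ge n^{\zeta\xi}/4.$$

Each $E_x$ depends on at most $\Delta L+1$ elements, and each element affects at most $\Delta L+1$ events. Hence $\mathrm{Var}\,Y\le(\Delta L+1)^2EY$. By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$. ∎

Call a hash **lossless up to size $n$** if it always uses every element of every set with at most $n$ elements.

**Theorem 5 *Bias of Lossless Hashing.*** *Let $\lambda=k/n\ge1$ and $K=\lceil26(1+\lambda)\rceil$. If $n\ge K^5$ and $N\ge K^2n$, the least bias $\beta^*$ of a hash that is lossless up to size $n$ satisfies*

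$$\frac{e^{-\zeta\lambda}}{4K^{19}}\ \le\ \beta^*\ \le\ 41\,e^{-\zeta\lambda}.$$

**Proof.** For the lower bound, put $W=0$ in (8) and use (4).

For the upper bound, run SuperMinHash. If $|S|\le n$, write each unused element over a redundant copy of a used element. There are enough such copies because $k\ge|S|$. By Lemma 4, the expected fraction of overwritten bins is at most $e^3e^{-\zeta k/|S|}\le e^3e^{-\zeta\lambda}$. Overwriting bins in two sketches changes $E\hat J$ by at most twice this amount, and $2e^3<41$. ∎

### A.4 Zero Waste

**Theorem 6 *Worst-Case Distortion.*** *For $N\ge k\ge2$, Algorithm 3 deterministically arranges every $k$-element set in $k$ bins, using each element once. For any two such sets,*

$$|A\setminus B|\ \le\ \#\{i:h_i(A)\ne h_i(B)\}\ \le\ O(\log k\log^*N)\,|A\setminus B|.$$

**Proof.** Compare the runs on a set $S$ and on $S\cup\{x\}$, where $|S|<k$. Initially the second run occupies the same cells as the first, plus one *extra cell*.

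*One step.* Every amortization step preserves this relation. There are three cases.

- The extra cell is unpaired. Its occupant stays in place.
- Its partner is empty. Its occupant ends at the receiver.
- Its partner is occupied. The partner's occupant ends at the receiver in the first run, and nothing in this pair moves in the second. The extra cell is now the donor.

Charge one unit in the third case. Only in that case can a further element come to have different positions in the two runs, and only one can. So the number of elements of $S$ with different final positions is at most the total charge.

*One pass over the bits.* After the step for bit $j$, the occupied set is closed under clearing bit $j$. This step also preserves closure under clearing any other bit $i$. To see this, take four cells that differ only in bits $i$ and $j$. The pair with bit $i$ equal to $1$ has no more occupants than the pair with bit $i$ equal to $0$. The step keeps both counts and fills each receiver first.

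After the pass, the occupied set is therefore closed under clearing any bits. An occupied cell with $r$ ones forces $2^r$ occupied cells, so $r\le\ell$. There are at most $\sum_{r\le\ell}\binom{a\ell}r\le(ea)^\ell$ cells with this property, so the renaming in Algorithm 3 exists.

The step for bit $j$ changes no other bit of the extra cell. When it is charged, it leaves bit $j$ of the extra cell equal to $1$. So the charge of the pass is at most the number of ones in the final extra cell, which is at most $\ell$.

*Total.* The recursion $a\mapsto\lceil\log_2(ea)\rceil$ reaches $a\le4$ after $O(\log^*N)$ passes. At most $k^4$ cells then remain. The sorting network adds a charge of $O(\log k)$ and puts a set of size $k$ in the first $k$ cells. The total charge for one insertion is thus $\kappa=O(\log k\log^*N)$.

If $A$ and $B$ differ by one replacement, compare each with $A\cap B$. At most $2\kappa$ common elements change bins, so at most $2\kappa+1$ bins differ. The triangle inequality gives the upper bound for all pairs. The lower bound holds because every bin that holds an element of $A\setminus B$ in $h(A)$ must differ. ∎
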